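# Estimating Functional Gradients When the Additive Coordinates Are Unknown

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Additive models make functional gradients estimable, but they require coordinates in which the regression separates, usually the eigenfunctions of the predictor. We study the closure of the union of the additive models over all orthonormal systems, with a common bound on the second derivatives of the components and no condition on their number or decay. Up to scaling, this class contains score-additive, time-additive, quadratic and additive index operators with bounded second derivatives.

Suppose that the curves are fully observed, that curves and errors have exponential tails, and that the eigenvalues are $O(j^{-a})$, $a>1$. We determine, up to logarithmic factors, the minimax mean integrated squared error for derivatives in directions along which the predictor law is smooth. It is $n^{-\min\{2/5,\,(a-1)/(2a-1)\}}$ if the scores may be dependent. It is $n^{-\min\{2/5,\,a/(2a+1)\}}$ if they are independent and satisfy a Poincaré inequality, as Gaussian scores do. The exponent $2/5$ of univariate derivative estimation is thus attained exactly when $a\ge3$ and $a\ge2$, respectively. For the regression operator itself, in contrast, the exponent cannot exceed $1/2$, against $4/5$ in one dimension. For smoother components and sufficiently fast eigenvalue decay, we also obtain the univariate exponents for higher derivatives.

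*Some key words:* Additive model; Commuting Hessians; Functional data analysis; Functional derivative; Minimax rate; Projection pursuit.

## 1. INTRODUCTION

When a scalar response $Y$ depends on a random curve $X$, the gradient of $\Gamma(x)=E(Y\mid X=x)$ shows which changes in the shape of a curve go with a larger response. Such gradients describe, for example, selection on growth or fertility trajectories (Kirkpatrick & Heckman, 1989). They can be estimated without a model (Hall et al., 2009; Ferraty & Nagy, 2022), but finite smoothness alone generally does not yield polynomial rates in infinite dimensions (Mas, 2012).

Müller & Yao (2010) therefore assumed that $\Gamma$ is additive in the principal component scores of $X$. For independent scores they obtained univariate rates for each component derivative, and consistency for the gradient. They also remarked that the eigenbasis has no intrinsic connection with the regression. It is determined by the law of $X$, so an operator that is additive in the scores of one population need not be additive in those of another.

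Other structured models make other choices of coordinates. Continuously additive models separate over time (Müller et al., 2013; Wang & Ruppert, 2015). Quadratic models (Yao & Müller, 2010) separate in the eigenbasis of their quadratic form. Jiao & McKeague (2026) obtain nearly optimal prediction rates from the decay of interactions in a fixed basis. Unknown directions are allowed in projection pursuit, where Chen (1991) obtained univariate rates in fixed dimension, and Chen et al. (2011) a polynomial prediction rate for curves. In both cases the number of directions is fixed. Unlimited numbers of directions appear in the classes of Barron (1993) and Breiman (1993). For such classes in fixed dimension, see Ma & Yang (2026) on minimax regression rates and Li et al. (2024) on the approximation of derivatives.

We ask what it costs to estimate the gradient if one knows only that additive coordinates exist. The coordinates may be infinitely many, discrete or continuous, and unrelated to the covariance. We work with fully observed, exponentially tailed curves, with integrated loss, and with derivatives in directions along which the law of $X$ is smooth. For twice differentiable components, Theorems 1 and 2 give the minimax exponent for every polynomial rate of eigenvalue decay. Beyond a sharp threshold it is the exponent of Stone (1982) for one real predictor. This requires neither independent scores nor gaps between eigenvalues, although the threshold is lower for independent scores with a Poincaré inequality. Theorem 3 treats smoother components under a stronger decay condition.

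These results cannot be obtained by interpolating from a regression rate, because the regression operator is much harder to estimate than a univariate function. We use instead a criterion that examines the residuals along the directions of interest, one scale at a time. The results concern attainable accuracy, and we do not provide a fast algorithm.

## 2. ADDITIVE MODELING WITHOUT PRESCRIBED COORDINATES

### 2.1. Preliminary considerations

Let $Y=\Gamma(X)+e$, where $X$ takes values in $H=L^2(\mathcal T)$ for an interval $\mathcal T$. Write $\mu$ and $G$ for the mean and covariance operator of $X$, $(\lambda_j,\phi_j)$ for the ordered eigenpairs of $G$, and $\xi_j=\langle X-\mu,\phi_j\rangle$ for the scores. For a function $\Phi$ on $H$, put $\partial_u\Phi=\langle\nabla\Phi,u\rangle$ and $\|\Phi\|_2^2=E\Phi(X)^2$. If $\Phi$ depends on the data, this expectation is over a new $X$ only.

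Data inform us about $\partial_u\Gamma$ when curves vary in the direction $u$. Fix $B\ge2$. We call $u$ *regular* if $\|u\|\le1$ and there is a function $\rho_u$ with

$$
E\,\partial_u\Phi(X)=E\{\Phi(X)\rho_u(X)\},\qquad E\exp\{|\rho_u(X)|/B\}\le2, \tag{1}
$$

for all continuously differentiable $\Phi$ such that $\Phi$ and $\nabla\Phi$ grow at most polynomially. Thus $-\rho_u$ is the logarithmic derivative of the law of $X$ along $u$ (Bogachev, 2010). It need not be known and will not be estimated. If $X$ is Gaussian and $\lambda_1\le B$, every $u=(G/B)^{1/2}v$ with $\|v\|\le1$ is regular.

Some restriction on directions is unavoidable. The linear operators $\pm\langle x-\mu,\phi_j\rangle$ have gradients at distance 2, but under normal errors they cannot be told apart if $n\lambda_j\to0$.

### 2.2. Operators that are additive in some coordinates

For an integer $s\ge2$, consider the finite sums

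$$
\Omega(x)=c+\langle b,x\rangle+\sum_{k=1}^K f_k(\langle x,\psi_k\rangle), \tag{2}
$$

where $|c|\le1$, $\|b\|\le1$, $f_k\in C^s(\mathbb R)$, $f_k(0)=f_k'(0)=0$, and $|f_k^{(j)}|\le1$ for $2\le j\le s$. Let $\mathcal A_s$ be the closure, under pointwise convergence, of all such sums with arbitrary $K$ and arbitrary orthonormal $\psi_1,\dots,\psi_K$. Bounds other than 1 are covered by rescaling $Y$.

**PROPOSITION 1.** *(i) The sum (2) lies in $\mathcal A_s$ whenever*

$$
\sum_k\langle x,\psi_k\rangle^2\le\|x\|^2\qquad(x\in H). \tag{3}
$$

*(ii) The class $\mathcal A_2$ is convex.*

*(iii) Let $\Gamma$ be differentiable, with $|\Gamma(0)|\le1$ and $\|\nabla\Gamma(0)\|\le1$. Suppose that $\nabla\Gamma$ has Gâteaux derivatives $\nabla^2\Gamma(x)$ that are self-adjoint, of norm at most 1, and weakly continuous in $x$. If these Hessians commute with one another, then $\Gamma\in\mathcal A_2$.*

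Up to scaling, $\mathcal A_2$ contains the differentiable score-additive operators of Müller & Yao (2010). The Lipschitz constants of the $f_k'$, which they take to be square summable, need only be bounded. Part (i) adds index models with nonorthogonal directions. Part (iii) covers bounded quadratic operators, whose Hessian is constant. It also covers $\int g\{t,x(t)\}\,dt$ when $\partial^2g/\partial z^2$ is bounded and continuous in $z$, since the Hessians are then multiplication operators. No smoothness in $t$ is required.

Some structure of this kind is necessary. The operators with Lipschitz gradient include all $C^2$ functions of $D$ Gaussian scores with bounded derivatives, for every $D$. By Stone (1982), their gradients admit no polynomial rate.

## 3. ESTIMATION AND ASYMPTOTICS

For convenience let the sample consist of $3n$ independent pairs. We write $E_n$ for the average over the first $n$, and call the other $2n$ curves auxiliary. Put

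$$
Z_i=2^{-1/2}(X_{n+i}-X_{2n+i}),\qquad \hat G=n^{-1}\sum_{i=1}^nZ_i\otimes Z_i .
$$

Given a tuning parameter $m\ge1$, let $V$ be spanned by the eigenfunctions of $\hat G$ with eigenvalues above $\tau=m^{-a}$, where $a$ is the assumed exponent of eigenvalue decay. Let $P$ be the projection on $V$, and define

$$
\mathcal B=\{16B^2\,\Omega\circ P:\Omega\in\mathcal A_s\},\qquad \mathcal F=\mathcal B-\mathcal B .
$$

Principal components serve here only to select a subspace.

Let $\mathcal U$ be a nonempty subset of the unit ball of $H$, containing the directions of interest. It may be infinite and may be computed from the auxiliary curves. To allow for estimated directions, let $\zeta$ be the supremum, over $u\in\mathcal U$, of the distance from $u$ to the set of regular directions.

Write $\delta_vF(x)=F(x+v)-F(x)$ and $h=n^{-1/(2s+1)}$, and let $t$ range over the numbers $h,2h,4h,\dots$ that do not exceed $1/\log n$. For $F\in\mathcal F$ and $u\in\mathcal U$ put

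$$
W=\delta_{tu}^sF,\qquad T=\delta_{-tu}^sW, \tag{4}
$$

and define

$$
J(\Omega)=\max_t\ t^{-2}\sup_{F\in\mathcal F,\,u\in\mathcal U}E_n\{2(Y-\Omega)T-W^2\}.
$$

The estimator $\hat\Gamma$ is a measurable minimizer, to within $1/n$, of

$$
E_n(Y-\Omega)^2+J(\Omega),\qquad\Omega\in\mathcal B. \tag{5}
$$

For regular $u$, the operator $\delta_{-tu}^s$ is nearly adjoint to $\delta_{tu}^s$. Hence $J$ measures the differences of $\Gamma-\Omega$ along $u$, although responses at shifted curves are never observed. Multiscale fitting of residuals under a smoothness constraint goes back to Nemirovskii (1985). Moving derivatives onto a test function is familiar from score matching (Hyvärinen, 2005).

The assumptions are stated in the Appendix. Assumption (A1) requires exponential tails for $\|X\|$ and $e$, and $\lambda_j\le Bj^{-a}$ with $a>1$. Assumption (A2) requires independent scores that satisfy a Poincaré inequality, and holds for Gaussian processes. Below, $n$ is large and $C$ depends only on $a$, $B$ and $s$.

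**THEOREM 1.** *Let $s=2$ and $\Gamma\in\mathcal A_2$. Under (A1), the estimator with $m=n^{1/(2a-1)}$ satisfies*

$$
E\sup_{u\in\mathcal U}\|\partial_u\hat\Gamma-\partial_u\Gamma\|_2^2\le C(\log n)^C\{n^{-2/5}+n^{-(a-1)/(2a-1)}+E\zeta^2\}. \tag{6}
$$

*Under (A1) and (A2), the estimator with $m=n^{1/(2a+1)}$ satisfies*

$$
E\sup_{u\in\mathcal U}\|\partial_u\hat\Gamma-\partial_u\Gamma\|_2^2\le C(\log n)^C\{n^{-2/5}+n^{-a/(2a+1)}+E\zeta^2\}. \tag{7}
$$

For regular directions $\zeta=0$. Neither exponent can then be improved, even for a single direction.

**THEOREM 2.** *Fix $a>1$ and a unit vector $u$, and let $B$ be sufficiently large, depending on $a$. Consider the laws for which (A1) holds, $\Gamma\in\mathcal A_2$ and $u$ is regular. For some $c>0$, every estimator $\hat g$ satisfies*

$$
\sup E\|\hat g-\partial_u\Gamma\|_2^2\ge c\,\{n^{-2/5}+n^{-(a-1)/(2a-1)}\},
$$

*where the supremum is over these laws. If $X$ is known to be centered Gaussian with $\lambda_j=j^{-a}$ and $\phi_1=u$, the supremum is at least $c\,\{n^{-2/5}+n^{-a/(2a+1)}\}$.*

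The Gaussian lower bound uses only operators with one ridge term. For such predictors, the whole of $\mathcal A_2$ is therefore no harder, up to logarithms, than a single unknown index.

Smoother components give faster rates, and also give access to higher derivatives.

**THEOREM 3.** *Let $s\ge3$ and $\Gamma\in\mathcal A_s$. Assume (A1) with $a=1+2(s-1)^2$, and let all directions in $\mathcal U$ be regular. With $m=h^{-1/(s-1)}$,*

$$
E\sup_{u\in\mathcal U}\|\partial_u^\nu\hat\Gamma-\partial_u^\nu\Gamma\|_2^2\le C(\log n)^C\,n^{-2(s-\nu)/(2s+1)}\qquad(\nu=1,\dots,s-1).
$$

These are the optimal univariate exponents (Stone, 1982). For $s=3$ and $\nu=1$ the rate is $n^{-4/7}$, which corresponds to that of Müller & Yao (2010) for one component in the eigenbasis. The decay condition in Theorem 3 is sufficient, and we do not claim that it is necessary.

## 4. APPLICATION TO GAUSSIAN PREDICTORS

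For Gaussian curves the regular directions can be estimated, and the directional bounds combine into a bound for a gradient field. The field $G\nabla\Gamma$ weights each shape change by the variation available for it, as in the response to selection of Kirkpatrick & Heckman (1989).

**COROLLARY 1.** *Let $X$ be Gaussian with unknown mean and covariance, and assume (A1) and $\Gamma\in\mathcal A_2$. Let $\mathcal U$ consist of the vectors $(\hat G/B)^{1/2}v$, $\|v\|\le1$, projected on the unit ball. With $m=n^{1/(2a+1)}$ and $X$ a new curve,*

$$
E\|G\{\nabla\hat\Gamma(X)-\nabla\Gamma(X)\}\|^2\le C(\log n)^C\{n^{-2/5}+n^{-a/(2a+1)}\}.
$$

By Theorem 2 this exponent is optimal. Brownian motion has $a=2$, so it already allows the univariate exponent. Two other targets do suffer from not knowing the coordinates.

**PROPOSITION 2.** *Let $X$ be centered Gaussian with infinitely many positive eigenvalues, and let $e$ be standard normal and independent of $X$. For every $\eta>0$ there is $c>0$ such that, over $\mathcal A_2$, the minimax risk for $\Gamma$ in $\|\cdot\|_2^2$ is at least $cn^{-1/2-\eta}$. The minimax mean squared error for the single value $\partial_{\phi_1}\Gamma(0)$ is at least $cn^{-\eta}$.*

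Thus the integrated loss in Theorem 1 cannot be replaced by a pointwise loss.

An informal count, not used in the proofs, explains why gradients behave differently from regression operators. An average of $M$ nearly uncorrelated ridge terms that oscillate on a scale $y$ has squared norm about $y^4/M$ and about $M/y$ parameters. It becomes undetectable at $y^5=M^2/n$. The resulting regression error is $M^{3/5}n^{-4/5}$, which grows with $M$. The gradient error is $M^{-1/5}n^{-2/5}$, which is largest at $M=1$.

## APPENDIX

### A1. Notation and assumptions

**(A1)** $E(e\mid X)=0$, $E\exp(|e|/B)\le2$, $E\exp(\|X\|/B)\le2$, and $\lambda_j\le Bj^{-a}$ for all $j$, where $a>1$.

**(A2)** The scores are independent, and $\operatorname{var}g(\xi_j)\le B\lambda_jEg'(\xi_j)^2$ for all $j$ and all $g\in C^1(\mathbb R)$.

We write $x\lesssim y$ for $x\le Cy$, and $x\preceq y$ for $x\le C(\log n)^Cy$. Put $Q=I-P$ and $d=\max(1,\dim V)$, so that $d\le n$. Let $R$ be a multiple of $\log n$ so large that the events $\|X\|>R$, $|e|>R$ and $|\rho_u(X)|>R$ each have probability at most $n^{-20}$. By the Cauchy–Schwarz inequality, they contribute $O(n^{-10})$ to the mean of any quantity with bounded second moment.

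By (3), every $\Omega\in\mathcal A_s$ satisfies

$$
|\Omega(x)|\le(1+\|x\|)^2,\quad\|\nabla\Omega(x)\|\le1+\|x\|,\quad\|\nabla\Omega(x)-\nabla\Omega(x')\|\le\|x-x'\|. \tag{8}
$$

Moreover, for $\|u\|\le1$, the derivatives of $y\mapsto\Omega(x+yu)$ of orders $1,\dots,s-1$ are 1-Lipschitz. These properties hold for finite sums and pass to pointwise limits, under which gradients converge weakly. It therefore suffices to prove the approximation and entropy bounds below for finite sums.

### A2. Proof of Proposition 1

(i) By (3), the Gram matrix $\Sigma$ of the $\psi_k$ satisfies $\Sigma\le I$. Choose orthonormal vectors $e_1,\dots,e_K$ orthogonal to all $\psi_k$. The vectors $\psi_k+\sum_l\{(I-\Sigma)^{1/2}\}_{kl}e_l$ are then orthonormal. Letting the $e_l$ tend weakly to zero exhibits (2) as a pointwise limit of sums with orthonormal directions.

(ii) For $0<p\le1$ we have $pf(\langle x,\psi\rangle)=\tilde f(\langle x,p^{1/2}\psi\rangle)$, where $\tilde f(z)=pf(p^{-1/2}z)$ and $|\tilde f''|\le1$. A convex combination of sums (2) is therefore a sum (2) satisfying (3).

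(iii) By the spectral theorem for commuting families, we may identify $H$ with $L^2$ of a standard probability space so that all the Hessians are multiplication operators. Take a finite partition of that space. Let $\psi_k$ be the normalized indicators of its non-null cells, and $\Pi$ the projection on their span. For $k\ne l$ we have $\langle\nabla^2\Gamma(x)\psi_k,\psi_l\rangle=0$ at every $x$. The restriction of $\Gamma$ to the span thus has no mixed derivatives, and $\Gamma\circ\Pi$ has the form (2). Along a refining sequence of partitions that generates the $\sigma$-field, $\Pi x\to x$, and hence $\Gamma(\Pi x)\to\Gamma(x)$. ∎

### A3. Four lemmas

The first lemma controls the cost of working in $V$.

**LEMMA 1.** *Assume (A1), $\Gamma\in\mathcal A_s$ and $\tau\ge1/n$. Then $d\preceq m$ with probability $1-O(1/n)$. There are $\tilde\Gamma\in\mathcal B$ and $\beta\ge0$, depending on the data only through the auxiliary curves, such that $E\beta\preceq m^{1-a}$ and*

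$$
\|\Gamma-\tilde\Gamma\|_2^2+\|\partial_u(\Gamma-\tilde\Gamma)\|_2^2\preceq\beta+1/n\quad\text{for all regular }u. \tag{9}
$$

*If also (A2) holds and $\tau\ge n^{-1/2}$, they can be chosen with $E\beta\preceq m^{-a}$.*

*Proof.* For $k=\lceil m\rceil$, the variational characterization of eigenvalues gives

$$
\dim V\le k+(n\tau)^{-1}\sum_{i=1}^n\sum_{j>k}\langle Z_i,\phi_j\rangle^2 .
$$

The inner sums have mean $O(m\tau)$ and, outside negligible events, are at most $2R^2$. Bernstein's inequality gives the first claim.

Set $\Pi=I$ in the general case. In the second case let $\Pi$ project on the $\phi_j$ with $\lambda_j>2\tau$. For a function $g$ and a contraction $L$, write

$$
g_L(x)=Eg\{\mu+L(x-\mu)+(I-\Pi)(X-\mu)\}.
$$

Take $A=\Pi P$ and

$$
\tilde\Gamma=\Gamma_A,\qquad\beta=\operatorname{tr}(\Pi QGQ\Pi)+\|(I-\Pi)G\|_{\rm op}.
$$

Passing from $\Gamma$ to $\Gamma_A$ replaces $\psi_k$ by $A^*\psi_k$, which preserves (3), and replaces $f_k$ by an average of its translates. By (8) and (A1), both $|\tilde\Gamma(0)|$ and $\|\nabla\tilde\Gamma(0)\|$ are at most $16B^2$. Since $\tilde\Gamma=\tilde\Gamma\circ P$, Proposition 1(i) shows that $\tilde\Gamma\in\mathcal B$.

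Suppose $g$ is continuously differentiable and $\|\nabla g(x)\|\le1+\|x\|$. In the general case $g_\Pi=g$. In the second case $g_\Pi(X)=E\{g(X)\mid\Pi X\}$, and the Efron–Stein inequality and (A2) give $\|g-g_\Pi\|_2^2\lesssim\|(I-\Pi)G\|_{\rm op}$. In both cases,

$$
|g_\Pi(X)-g_A(X)|\lesssim(1+\|X\|)\,\|\Pi Q(X-\mu)\|.
$$

Hence $\|g-g_A\|_2^2\preceq\beta+1/n$. Apply this to $g=\Gamma$ and to $g=\partial_{Au}\Gamma$, noting that $(\partial_{Au}\Gamma)_A=\partial_u\tilde\Gamma$. To obtain (9), it remains to bound $\|u-Au\|$. Taking $\Phi$ linear in (1) gives $\|Lu\|^2\lesssim\|LGL^*\|_{\rm op}$ for every bounded operator $L$. Since $I-A=(I-\Pi)+\Pi Q$, we get $\|u-Au\|^2\lesssim\beta$.

To bound $E\beta$ in the general case we use exchangeability, as in Mourtada & Rosasco (2022). Let $Z$ be a further copy of $Z_1$, and put $\Sigma=n\hat G+Z\otimes Z$ and $\ell=\langle Z,(\Sigma+n\tau)^{-1}Z\rangle$. Because $Q\le2\tau(\hat G+\tau)^{-1}$, the Sherman–Morrison formula gives $\|QZ\|^2\le2n\tau\ell/(1-\ell)$. Separating the cases $\ell\le1/2$ and $\ell>1/2$, we find $\|QZ\|^2\le(4n\tau+2\|Z\|^2)\ell$. By exchangeability and Jensen's inequality,

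$$
E\ell=\frac{E\operatorname{tr}\{\Sigma(\Sigma+n\tau)^{-1}\}}{n+1}\le\frac1n\sum_j\frac{\lambda_j}{\lambda_j+\tau}\lesssim\frac mn .
$$

Thus $E\beta=E\|QZ\|^2\preceq m\tau$.

In the second case let $\Delta=\|\hat G-G\|_{\rm HS}$, so that $E\Delta^4\lesssim n^{-2}$. If $\lambda_j>2\tau$, the identity $Q(\hat G-\lambda_j)\phi_j=Q(\hat G-G)\phi_j$ gives $\|Q\phi_j\|\le\|(\hat G-G)\phi_j\|/\tau$. Hence $\|Q\Pi\|_{\rm HS}\le\Delta/\tau$. Also $\|QGQ\|_{\rm op}\le\tau+\Delta$. Therefore $E\beta\le2\tau+E\{(\tau+\Delta)\Delta^2\}/\tau^2\lesssim\tau$. ∎

The next lemma is the main step. It shows that differences at scale $t$ can be resolved $t$ times more accurately than the operators themselves. Put

$$
\varepsilon^2=h^2+(d/n)^{1/2}\quad(s=2),\qquad\varepsilon=h^{s-1}\quad(s\ge3).
$$

Fix $V$ and points $x_1,\dots,x_n$ of norm at most $R$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm at these points, and $N(\eta,\cdot)$ the corresponding covering number. Let $\mathcal W_t$ contain all functions $W$ and $T$ in (4), for $F\in\mathcal F$ and $\|u\|\le1$.

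**LEMMA 2.** *If $s\ge3$, suppose that $d\preceq h^{-1/(s-1)}$. For $h\le t\le1$ and $\eta\ge n^{-2}$,*

$$
\log N(\eta,\mathcal F)\preceq n\varepsilon^4/\eta^2\quad(\eta\le\varepsilon),\qquad\log N(\eta,\mathcal W_t)\preceq n(t\varepsilon)^4/\eta^2\quad(\eta\le t\varepsilon).
$$

*Proof.* Up to constants, it suffices to treat sums (2) with $b,\psi_k\in V$ that satisfy (3). Write $\sigma(\theta)=\|\langle\theta,\cdot\rangle\|_n$ and $u_k=\langle u,\psi_k\rangle$. Then

$$
\sum_ku_k^2\le1,\qquad\sum_k\sigma(\psi_k)^2\le R^2,\qquad\sum_k\|\psi_k\|^2\le d. \tag{10}
$$

For independent standard normal $\gamma_i$, put $\gamma(g)=n^{-1}\sum_i\gamma_ig(x_i)$, and call $w(\mathcal G)=E\sup_{g\in\mathcal G}|\gamma(g)|$ the width of $\mathcal G$. We use three standard inequalities (Ledoux & Talagrand, 1991, Chs. 3 and 11).

* Sudakov's inequality gives $\log N(\eta,\mathcal G)\lesssim nw(\mathcal G)^2/\eta^2$.
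* If $\mathcal G$ contains zero and has radius $r$, Dudley's inequality gives $w(\mathcal G)\lesssim\eta_0+n^{-1/2}\int_{\eta_0}^r\{\log N(\eta,\mathcal G)\}^{1/2}d\eta$ for $0<\eta_0<r$.
* By the dual Sudakov inequality, the unit ball of $V$ has $\eta$-entropy $O(R^2\eta^{-2}\log n)$ in the seminorm $\max_i|\langle\theta,x_i\rangle|$.

*Step 1: one ridge term.* We claim that

$$
E\sup_{q,\theta}\frac{|\gamma\{q(\langle\theta,\cdot\rangle)\}|}{\{d+\sigma(\theta)\}^{1/2}}\preceq n^{-1/2},\qquad E\sup_{g,\theta}\frac{|\gamma\{g(\langle\theta,\cdot\rangle)\}|}{\sigma(\theta)+1/n}\preceq n^{-1/2}. \tag{11}
$$

In the first supremum, $\theta\in V$ and $q$ is 1-Lipschitz with $|q|\le1$. In the second, $\theta\in V$, $\|\theta\|\le1$, $g(0)=g'(0)=0$, and $|g''|\le1$ on $[-R,R]$.

For the first claim, restrict to $\sigma(\theta)\le y$, where $1\le y\le2n$, and let $1/n\le\eta\le1$. This ball has an $\eta$-net for $\sigma$ of log-cardinality at most $d\log(3y/\eta)$. For each net point, $|\langle\theta,x_i\rangle|$ exceeds $y/\eta$ for at most a fraction $\eta^2$ of the indices. It is therefore enough to approximate $q$ within $\eta$ on $[-y/\eta,y/\eta]$, which costs entropy $O(y/\eta^2)$. Dudley's inequality gives width $\preceq\{(d+y)/n\}^{1/2}$. Now sum over dyadic $y$. For $\sigma(\theta)>n$, use $|q|\le1$.

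For the second claim, restrict to $\sigma(\theta)\le y$, where $1/n\le y\le2R$. Suppose that two pairs $(g,\theta)$ and $(\tilde g,\tilde\theta)$ in this set satisfy $\max_i|\langle\theta-\tilde\theta,x_i\rangle|\le\eta$ and $|g'-\tilde g'|\le\eta$ on $[-R,R]$. At $z=\langle\theta,x_i\rangle$ and $\tilde z=\langle\tilde\theta,x_i\rangle$ we have

$$
|g(z)-\tilde g(\tilde z)|\le\eta(|z|+2|\tilde z|).
$$

The two ridge functions are thus within $3\eta y$ in $\|\cdot\|_n$; this use of smoothness follows Srebro et al. (2010). The derivatives $g'$ have uniform $\eta$-entropy $O(R/\eta)$. Together with the dual Sudakov inequality, this bounds the entropy at radius $3\eta y$ by $\preceq\eta^{-2}$. Dudley's inequality with $\eta_0=y/n$ gives width $\preceq yn^{-1/2}$. Summing over dyadic $y$ completes the proof of (11).

*Step 2: the class $\mathcal W_t$.* Put $M=1$ if $s=2$, and $M=(t/h)^{(2s+1)/(s+1)}$ otherwise. Differencing removes the affine part of (2), and also the terms with $u_k=0$. Call a remaining term small if $|u_k|\le M^{-1/2}$.

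Let $y_k=t|u_k|$. The $k$th term of $W$ or $T$ is a function of $\langle x,\psi_k\rangle$ that is bounded by $2^sy_k^s$ and has Lipschitz constant at most $2^{s+1}y_k^{s-1}$. It can therefore be written as $2^{s+1}y_k^sq_k(\langle x,\psi_k\rangle/y_k)$, with $q_k$ as in (11). By (10) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\sum_{\rm small}y_k^s\{d+\sigma(\psi_k)/y_k\}^{1/2}
&\le t^sM^{-(s-2)/2}\Big\{d+t^{-1}\sum_k|u_k|\sigma(\psi_k)\Big\}^{1/2}\\
&\le t^sM^{-(s-2)/2}(d+R/t)^{1/2}.
\end{aligned}
$$

By (11), the sums of small terms form a class of width

$$
\preceq t^2h^{s-2}\big\{(t/h)^{(s-2)/(s+1)}(d+1/t)/n\big\}^{1/2}\preceq t^2\varepsilon^2 .
$$

For $s=2$, the last step uses $(nh)^{-1/2}=h^2$. For $s\ge3$, we have $d\preceq h^{-3/(s+1)}$, so the expression in braces is $\preceq(nh)^{-1}=h^{2s}$. Sudakov's inequality now gives the required entropy for the small terms.

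If $s=2$ there are no other terms. If $s\ge3$ there are at most $M$. Discretize their directions and $Pu$, and approximate each $f_k$ within a multiple of $\eta/M$ on $[-R-s,R+s]$ by piecewise polynomials with rounded coefficients. The resulting entropy is

$$
\preceq M\{d+(M/\eta)^{1/s}\}.
$$

At $\eta=t\varepsilon$ this is $\preceq t^2h^{-3}=n(t\varepsilon)^2$, by the choice of $M$. As $\eta$ decreases it grows more slowly than $\eta^{-2}$. This proves the bound for $\mathcal W_t$.

*Step 3: the class $\mathcal F$.* Subtract from each $f_k$ its Taylor polynomial of degree $s-1$ at zero. Together with the affine part, the subtracted terms form a polynomial on $V$, which is $\preceq1$ on the ball of radius $R$ by (3). These polynomials lie in a space of dimension at most $(d+1)^{s-1}$, and so have entropy $\preceq d^{s-1}\preceq n\varepsilon^2$.

Let $r_k=\|\psi_k\|$. The $k$th remainder equals $R^{s-2}r_k^sg_k(\langle x,\psi_k\rangle/r_k)$, with $g_k$ as in (11). Put $\kappa=1$ if $s=2$ and $\kappa=h$ otherwise. By (10),

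$$
\sum_{0<r_k\le\kappa}r_k^s\{\sigma(\psi_k)/r_k+1/n\}\le\kappa^{s-2}(Rd^{1/2}+d/n).
$$

By (11), these remainders contribute width $\preceq\kappa^{s-2}(d/n)^{1/2}\preceq\varepsilon^2$, and Sudakov's inequality applies again.

For $s\ge3$, at most $M'=d/h^2$ indices have $r_k>h$, and their $r_k$ sum to at most $d/h$. Discretize these directions first. Then approximate the $k$th remainder within a multiple of $\eta/M'$ on an interval of length $O(Rr_k)$. The entropy is

$$
\preceq M'd+(d/h)(M'/\eta)^{1/s}.
$$

At $\eta=\varepsilon$ this equals $d^2h^{-2}+d^{1+1/s}h^{-2-1/s}$. Since $d\preceq h^{-1/2}$ and $s\ge3$, it is $\preceq h^{-3}=n\varepsilon^2$. It also grows more slowly than $\eta^{-2}$. ∎

**LEMMA 3.** *Let $\mathcal G$ be a separable class of functions with $\sup|g|\preceq1$, and let $\alpha\ge n^{-1/2}$. Suppose that, for every sample, $\log N(\eta,\mathcal G)\preceq n\alpha^4/\eta^2$ for $1/n\le\eta\le\alpha$. Then, with probability $1-O(n^{-2})$,*

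$$
|(E_n-E)g|\preceq\alpha(\|g\|_2+\alpha)\quad\text{for all }g\in\mathcal G.
$$

*Proof.* This is the usual localization argument (Koltchinskii, 2011, Chs. 2–4). Restrict to $\|g\|_2\le y$, where $y\ge\alpha$. Let $\hat r$ be the empirical radius of this subclass and $z$ its expected Rademacher supremum. Dudley's inequality gives $z\preceq\alpha(\alpha+E\hat r)$. Symmetrization and contraction give $E\hat r^2\preceq y^2+z$. Hence $z\preceq\alpha y$. By symmetrization and Talagrand's inequality, the supremum of $|(E_n-E)g|$ over the subclass is $\preceq\alpha y+yn^{-1/2}+n^{-1}\lesssim\alpha y$, with probability at least $1-n^{-3}$. Take a union over dyadic $y$. ∎

Write $S_v\Phi(x)=\Phi(x+v)$ and $\|\Phi\|_+=\|\Phi\|_2+n^{-2}$.

**LEMMA 4.** *Assume (A1). Let $u$ be regular, and let $\Phi$ and $\Psi$ satisfy (8) up to a constant factor. For $|y|\le2s/\log n$ and $0<t\le1/\log n$,*

$$
\|S_{yu}\Phi\|_2\lesssim\|\Phi\|_+,\qquad\|S_{yu}\partial_u\Phi\|_2\lesssim\|\partial_u\Phi\|_+,\qquad\|\delta_{tu}^s\Phi\|_2\lesssim t\|\partial_u\Phi\|_+, \tag{12}
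$$

$$
|E(\Phi\,\delta_{-tu}^s\Psi)-E(\Psi\,\delta_{tu}^s\Phi)|\preceq t\|\Phi\|_+\|\Psi\|_+ . \tag{13}
$$

*Proof.* Let $k(y)=E\Phi(X+yu)^2$. By (1),

$$
|k'(y)|=|E\{\rho_u(X)\Phi(X+yu)^2\}|\le Rk(y)+Cn^{-10}.
$$

Since $R|y|\lesssim1$, Gronwall's inequality gives the first bound. Applying it to difference quotients of $\Phi$ and passing to the limit gives the second. The third follows from $\delta_{tu}\Phi=\int_0^tS_{yu}\partial_u\Phi\,dy$.

For (13), expand both differences binomially. The $j$th terms are the values at $y=0$ and $y=jt$ of $E\{S_{yu}\Phi\cdot S_{(y-jt)u}\Psi\}$. By (1) and (12), the derivative of this expression in $y$ is $\preceq\|\Phi\|_+\|\Psi\|_+$ in absolute value. ∎

### A4. Proofs of Theorems 1 and 3

All three choices of $m$ give $\tau\ge1/n$, and the choice in (7) gives $\tau\ge n^{-1/2}$. Condition on the auxiliary curves, on the event $d\preceq m$. Take $\tilde\Gamma$ and $\beta$ from Lemma 1, and put

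$$
\omega^2=\varepsilon^2+\beta+\zeta^2 .
$$

Note that $t\varepsilon\ge h^s\ge n^{-1/2}$ at every scale $t$.

*Step 1: empirical fluctuations.* We apply Lemma 3 after multiplying all functions by the indicator of $\{\|X\|\le R,\ |e|\le R\}$. With probability $1-O(1/n)$ this changes no empirical mean, and it changes expectations negligibly. By Lemma 2, the classes $\{eT\}$ and $\{W^2\}$ satisfy the hypothesis with $\alpha=t\varepsilon$. The classes

$$
\{(\Gamma-\Omega)T/t^2\},\qquad\{(Y-\Omega)^2-(Y-\tilde\Gamma)^2\},\qquad\Omega\in\mathcal B,
$$

satisfy it with $\alpha=\varepsilon$. For the first of these we use $|T|\lesssim t^2$ and $\log N(\eta,t^{-2}\mathcal W_t)\preceq n\varepsilon^4/\eta^2$.

Let $D_n=E_n\{2(Y-\Omega)T-W^2\}$. With probability $1-O(1/n)$, simultaneously for all $\Omega$, $F$, $u$ and $t$,

$$
\big|D_n-2E\{(\Gamma-\Omega)T\}+\|W\|_2^2\big|\preceq t\varepsilon(\|T\|_2+\|W\|_2)+t^2\varepsilon(\|\Gamma-\Omega\|_2+\varepsilon). \tag{14}
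$$

On the same event, using (9),

$$
\big|E_n(Y-\Omega)^2-E_n(Y-\tilde\Gamma)^2-\|\tilde\Gamma-\Omega\|_2^2\big|\preceq\omega(\|\tilde\Gamma-\Omega\|_2+\omega). \tag{15}
$$

*Step 2: evaluating the criterion.* For $u\in\mathcal U$ choose a regular $u^\circ$ with $\|u-u^\circ\|\le\omega$. Define $W^\circ$ and $T^\circ$ by (4), with $u^\circ$ in place of $u$.

With $v=tu$, both $W$ and $T$ have the form $\sum_jc_jF(x+jv)$, where $\sum_jjc_j=0$. By (8), the gradient of this expression in $v$ has norm $O(\|v\|)$. Hence $|W-W^\circ|+|T-T^\circ|\lesssim t^2\omega$. Also, (9) and (12) give

$$
\|T^\circ\|_2\lesssim\|W^\circ\|_+,\qquad\|\delta^s_{tu^\circ}(\Gamma-\tilde\Gamma)\|_2\preceq t\omega .
$$

Insert these bounds in (14), and apply (13) with $\Phi=\Gamma-\Omega$ and $\Psi=W^\circ$. For every $\Omega\in\mathcal B$ with $\|\tilde\Gamma-\Omega\|_2\preceq\omega$, we obtain

$$
\big|D_n-2E\{W^\circ\delta^s_{tu^\circ}(\tilde\Gamma-\Omega)\}+\|W^\circ\|_2^2\big|\preceq t\omega\|W^\circ\|_2+t^2\omega^2. \tag{16}
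$$

*Step 3: the fitted operator.* Taking $\Omega=\tilde\Gamma$ in (16) and maximizing over $\|W^\circ\|_2$ gives $J(\tilde\Gamma)\preceq\omega^2$. From now on let $F=\tilde\Gamma-\hat\Gamma$. By (5) and (15),

$$
\|F\|_2^2+J(\hat\Gamma)\preceq\omega(\|F\|_2+\omega).
$$

Since $0\in\mathcal F$, we have $J\ge0$. Hence $\|F\|_2\preceq\omega$ and $J(\hat\Gamma)\preceq\omega^2$.

We may therefore apply (16) with $\Omega=\hat\Gamma$ and this $F$. Its left side becomes $|D_n-\|W^\circ\|_2^2|$, while $D_n\le t^2J(\hat\Gamma)$. It follows that

$$
\|\delta^s_{tu^\circ}F\|_2\preceq t\omega\quad\text{for every scale }t\text{ and every }u\in\mathcal U. \tag{17}
$$

*Step 4: from differences to derivatives.* We use the telescoping argument behind Marchaud's inequality (DeVore & Lorentz, 1993, Ch. 2). Let

$$
p(z)=\sum_{j=1}^{s-1}(-1)^{j-1}(z-1)^j/j,\qquad L_t=t^{-1}p(S_{tu^\circ}).
$$

The operator $L_t$ differentiates polynomials of degree below $s$ exactly. Taylor's theorem thus gives $|L_hF-\partial_{u^\circ}F|\lesssim h^{s-1}\le\omega$.

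Since $p(z)=\log z+O\{(z-1)^s\}$, there is a polynomial $q$ with $p(z)-p(z^2)/2=q(z)(z-1)^s$. Consequently

$$
L_t-L_{2t}=t^{-1}q(S_{tu^\circ})\,\delta^s_{tu^\circ}.
$$

By (12) and (17), $\|(L_t-L_{2t})F\|_2\preceq\omega$. The largest scale $t_0$ is at least $1/(2\log n)$, so $\|L_{t_0}F\|_2\preceq\|F\|_+\preceq\omega$. Summing over the $O(\log n)$ scales gives $\|\partial_{u^\circ}F\|_2\preceq\omega$. By (8) and (9),

$$
\sup_{u\in\mathcal U}\|\partial_u(\hat\Gamma-\Gamma)\|_2\preceq\omega. \tag{18}
$$

The loss is always bounded by a constant, so the exceptional events contribute $O(1/n)$ to the risk.

For $s=2$ the risk is therefore $\preceq n^{-2/5}+(m/n)^{1/2}+E\beta+E\zeta^2$. Lemma 1 and the two choices of $m$ give (6) and (7).

For $s\ge3$ we have $E\beta\preceq m^{1-a}=h^{2s-2}$ and $\zeta=0$, which proves Theorem 3 for $\nu=1$. For $\nu>1$, put $\Phi=\hat\Gamma-\Gamma$. Apply to $\partial_u\Phi$ a difference formula for the $(\nu-1)$th derivative that has step $h$ and is exact up to degree $s-2$. By (12),

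$$
\|\partial_u^\nu\Phi\|_2\lesssim h^{1-\nu}\|\partial_u\Phi\|_++h^{s-\nu},
$$

and (18) completes the proof. ∎

### A5. Proof of Theorem 2

Take independent standard normal errors and an orthonormal basis $(\phi_j)$ with $\phi_1=u$. Write $x_j=\langle x,\phi_j\rangle$. In both designs below, $\xi_1$ is standard normal and independent of the other scores. Thus $u$ is regular, with $\rho_u=\xi_1$, and (A1) holds for large $B$. The subfamily $\Gamma(x)=f(x_1)$, with $f$ supported on $[1,2]$, gives the lower bound $cn^{-2/5}$ (Stone, 1982).

For the other terms we use Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). For $D\ge8$ there is a set of at least $2^{D/8}$ binary vectors $\sigma=(\sigma_2,\dots,\sigma_{D+1})$ with pairwise Hamming distances at least $D/8$. Let $c_0>0$ be a small constant. We construct $\Gamma_\sigma\in\mathcal A_2$ and $0<r\le1$ such that

$$
0\le\Gamma_\sigma\le2c_0r^2,\qquad nr^4\le D,\qquad\|\partial_u(\Gamma_\sigma-\Gamma_{\sigma'})\|_2^2\gtrsim c_0^2r^2 \tag{19}
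$$

for distinct $\sigma,\sigma'$ in this set. The Kullback–Leibler divergences between the laws of the sample are then at most $6c_0^2D$. For small $c_0$, the minimax risk is at least a positive multiple of $r^2$.

*Gaussian design.* Let $\lambda_j=j^{-a}$, $D=\lceil n^{1/(2a+1)}\rceil$ and $r^2=\lambda_{D+1}$. Define

$$
\psi_\sigma=\phi_1+rD^{-1/2}\sum_{j=2}^{D+1}(-1)^{\sigma_j}\lambda_j^{-1/2}\phi_j,\qquad\Gamma_\sigma(x)=c_0r^2\{1-\cos(\langle x,\psi_\sigma\rangle/r)\}.
$$

As $\|\psi_\sigma\|^2\le2$, we have $\Gamma_\sigma\in\mathcal A_2$ for $c_0\le1/2$. Write $\langle X,\psi_\sigma\rangle/r=\xi_1/r+N_\sigma$. The squared distance in (19) equals

$$
4c_0^2r^2E\Big\{\cos^2\Big(\frac{\xi_1}r+\frac{N_\sigma+N_{\sigma'}}2\Big)\sin^2\Big(\frac{N_\sigma-N_{\sigma'}}2\Big)\Big\}.
$$

Averaging the first factor over $\xi_1$ gives at least $\{1-\exp(-2)\}/2$. The variable $N_\sigma-N_{\sigma'}$ is centered normal with variance at least $1/2$, so the mean of the second factor is also bounded below. Thus (19) holds, with $r^2\asymp n^{-a/(2a+1)}$.

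*Dependent scores.* Let $D=\lceil n^{1/(2a-1)}\rceil$ and $r^2=D(D+1)^{-a}$. Take

$$
X=\xi_1\phi_1\pm r\phi_K,
$$

where the sign is uniform, $K$ is uniform on $\{2,\dots,D+1\}$, and the three variables are independent. The nonzero eigenvalues are 1 and $D$ copies of $(D+1)^{-a}$, so $\lambda_j\le j^{-a}$. Define

$$
\Gamma_\sigma(x)=c_0r^2\Big\{1-\cos(x_1/r)\prod_{j=2}^{D+1}\cos(\sigma_jx_j/r)\Big\}.
$$

Expanding the product of cosines gives $\Gamma_\sigma(x)=\sum_\theta f(\langle x,\psi_\theta\rangle)$. Here $\theta$ ranges over $\{-1,1\}^D$, and

$$
\psi_\theta=2^{-D/2}\Big(\phi_1+\sum_j\theta_j\sigma_j\phi_j\Big),\qquad f(z)=2^{-D}c_0r^2\{1-\cos(2^{D/2}z/r)\}.
$$

We have $|f''|\le c_0$ and $\sum_\theta\langle x,\psi_\theta\rangle^2=x_1^2+\sum_j\sigma_jx_j^2\le\|x\|^2$. Hence $\Gamma_\sigma\in\mathcal A_2$ by Proposition 1(i). Finally,

$$
\partial_u\Gamma_\sigma(X)=c_0r\sin(\xi_1/r)\cos\sigma_K,
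$$

and $\sigma_K\ne\sigma_K'$ with probability at least $1/8$. Thus (19) holds, with $r^2\asymp n^{-(a-1)/(2a-1)}$. ∎

### A6. Proofs for Section 4

*Proof of Corollary 1.* Put $z=\|\hat G-G\|_{\rm op}^{1/2}$. Then $\|\hat G^{1/2}-G^{1/2}\|_{\rm op}\le z$ and $Ez^2\lesssim n^{-1/2}$. The directions $(G/B)^{1/2}v$ are regular, so $\zeta\le z$. Likewise, each $u_j=(\lambda_j/B)^{1/2}\phi_j$ is within $z$ of $\mathcal U$. For $\Phi=\hat\Gamma-\Gamma$,

$$
\|G\nabla\Phi\|^2=B\sum_j\lambda_j(\partial_{u_j}\Phi)^2 .
$$

The result follows from (7), (8) and $\sum_j\lambda_j\lesssim1$. ∎

*Proof of Proposition 2.* We use the Fourier representation of Barron (1993) and Breiman (1993). Fix an even $D$, and identify functions on $\mathbb R^D$ with functions of $(x_1,\dots,x_D)$. For every $w\in\mathbb R^D$ and every phase $b$, the function $\cos(w^{\rm T}z+b)/(1+|w|^2)$ lies in $\mathcal A_2$. As this class is closed and convex, it contains every real function $g(z)=\int\exp(iw^{\rm T}z)\hat g(w)\,dw$ with

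$$
\int(1+|w|^2)|\hat g(w)|\,dw\le1. \tag{20}
$$

Let $k=D/2+3$. By the Cauchy–Schwarz inequality and Plancherel's identity, (20) holds for all functions supported in the unit cube whose $C^k$ norm is sufficiently small. The lower bound of Stone (1982) for these functions has order

$$
n^{-2k/(2k+D)}=n^{-(D+6)/(2D+6)}.
$$

Taking $D$ large proves the first claim.

For the second, choose a smooth, compactly supported $g$ that satisfies (20) and has $\partial g(0)/\partial z_1\ne0$. For $y\le1$, the function $y^2g(z/y)$ also satisfies (20). Its squared norm is $O(y^{D+4})$, and its derivative in $z_1$ at zero is a fixed nonzero multiple of $y$. Testing it against the zero function, with $y=n^{-1/(D+4)}$, gives a lower bound of order $n^{-2/(D+4)}$. Again take $D$ large. ∎
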